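# The Vocabulary of Near-Optimal Teamwork: Tight Bounds for COM-MTDPs with Smooth Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pynadath and Tambe proved that a team with free communication behaves optimally by broadcasting all of its observations. That policy needs a distinct message for every possible sensor reading. We determine how far this requirement can be lowered when total reward lies in $[0,1]$ and each sensor is *smooth*: its likelihoods are bounded below and depend on $k$ real coordinates of the reading, with bounded first and second derivatives. Sensors may be correlated, given the world state, within blocks of up to $g$ agents. For $n\ge2$ agents, horizon $T$, and a vocabulary of $M$ messages, the worst-case loss against complete communication is
$$\Theta\big(\min\{1,\sqrt{gnT}\,M^{-2/k}\}\big).$$
Here $k$ and a sufficiently large smoothness bound are fixed, and the state space is unrestricted. Errors thus grow as the square root of the horizon, but they can grow linearly in the size of the team. The upper bound uses a randomized code that is independent of the team's task. The lower bound holds for all policies with perfect recall. When bits carry a small price, the same constructions give the worst-case net loss with its leading constant.

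## 1. Introduction

Agents that pursue a common goal must decide what to tell one another. The Communicative Multiagent Team Decision Problem (COM-MTDP) of Pynadath and Tambe (2002) makes it possible to ask whether a given answer is optimal. Their Theorem 2, which we call the *dominance theorem*, settles the case of free communication: each agent should report its entire observation at every step. The team can then plan as a single agent. The savings in computational complexity that they obtain under free communication rest on this fact.

The dominance theorem leaves two questions unanswered. First, it assumes a vocabulary as large as the set of observations. A sensor that measures one bearing to forty binary places then needs forty-bit messages, although most of those places cannot matter. The theorem does not say how many do matter, or how that number grows with the team and the mission. Second, it does not say how much of the optimal reward survives when bits are cheap but not free.

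We answer both questions, in the worst case, for sensors whose likelihoods depend smoothly on $k$ real coordinates. We do not require the sensors to be independent given the world state, and we place no bound on the number of states.

First, we show that $O((gnT/\varepsilon^2)^{k/4})$ messages suffice for loss $\varepsilon$. Here $n$ is the team size, $T$ the horizon, and $g$ the size of the largest block of correlated sensors. Rounding a reading to one of $M$ grid points moves it by about $M^{-1/k}$. We construct a random code under which the first-order effects of rounding cancel, however irregularly the readings are distributed. The remaining error is of order $M^{-2/k}$.

Second, we construct domains in which this many messages are necessary, up to a constant factor, for all small $\varepsilon$. The bound applies even to policies that are tailored to the domain and use their entire histories. Correlation among sensors turns out to double the exponent of the team size and to leave the exponent of the horizon unchanged.

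Third, we allow messages of any length and charge for each bit. For sufficiently small prices, we determine the worst-case net loss up to lower-order terms.

Section 2 defines the model and relates it to earlier work. Section 3 presents the code, and Section 4 proves the matching lower bound. Section 5 treats costly communication. Section 6 summarizes the results, and Section 7 describes cases that they do not cover.

## 2. The Model

Section 2.1 recalls the COM-MTDP, and Section 2.2 introduces the parameters of our analysis. Section 2.3 gives an example. Section 2.4 discusses related results and the sources of our techniques.

### 2.1 Communicative Multiagent Team Decision Problems

A team of $n\ge2$ agents acts for $T$ epochs. The sets of states, actions, and observations are finite. Each epoch has four steps:

1. Each agent $i$ receives an observation $\omega_i\in\Omega_i$. The joint distribution of these observations depends on the current state $s$ and the previous joint action $\boldsymbol a$.
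2. Each agent broadcasts one message. The broadcasts are simultaneous and noiseless.
3. Each agent chooses a domain-level action.
4. The team receives a reward determined by the state and joint action, and the state makes a Markov transition.

Agents have perfect recall, and policies are deterministic functions of their histories. We scale rewards so that the total domain-level reward of every feasible sequence of states and actions lies in $[0,1]$.

Let $V^*$ be the optimal expected reward under free, complete communication. By the dominance theorem, no policy earns more. The *loss* of a policy is $V^*$ minus its expected reward, net of any communication cost.

### 2.2 Sensors and Channels

Some assumption on the sensors is needed. If one agent sees a random string and another must name the bit at a position that only it sees, then a small loss requires a constant fraction of the string to be sent (Kremer, Nisan, & Ron, 1999).

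#### 2.2.1 Sensor Dimension: $k$

The sensor of agent $i$ is *$(k,B)$-smooth* if there are a positive probability distribution $m_i$ on $\Omega_i$ and a map $z_i:\Omega_i\to[0,1]^k$ with the following property. For every $s$, every $\boldsymbol a$, and every possible combination $\boldsymbol\omega_{-i}$ of the other agents' observations,
$$\Pr(\omega_i\mid s,\boldsymbol a,\boldsymbol\omega_{-i})=m_i(\omega_i)\,\ell(z_i(\omega_i))$$
for some twice continuously differentiable function $\ell$ on $[0,1]^k$ with
$$\ell\ge1/B,\qquad|\nabla\ell|\le B,\qquad\|\nabla^2\ell\|\le B.\tag{1}$$
We use the Euclidean norm for vectors and the operator norm for matrices. The function $\ell$ may depend arbitrarily on $(s,\boldsymbol a,\boldsymbol\omega_{-i})$. We require no regularity of $m_i$.

#### 2.2.2 Correlation Size: $g$

A domain has *correlation size at most $g$* if the team can be divided into fixed blocks of at most $g$ agents such that different blocks receive independent observations, given $s$ and $\boldsymbol a$. There are two extreme cases:

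**Separable Sensors:** $g=1$. The joint observation function is a product of individual ones.

**General Sensors:** $g=n$. We make no independence assumption.

We write $\mathcal D(n,g,T,k,B)$ for the class of domains with $n$ agents, horizon $T$, correlation size at most $g\le n$, and $(k,B)$-smooth sensors.

#### 2.2.3 Communication

**Limited Vocabulary:** Messages are free, but each agent has only $M$ of them. Silence counts as one.

**Priced Bits:** A message is any finite binary string, and each bit costs $c>0$. Silence is the empty string and costs nothing.

### 2.3 Model Illustration

Suppose that several helicopters take bearings on an enemy radar. A reading is a point $\omega$ on a fine uniform grid in $[0,1)$. If the true bearing is $\psi$, the probability of reading $\omega$ is proportional to $\exp(\cos2\pi(\omega-\psi))$. This sensor is $(1,B)$-smooth for an absolute constant $B$, whatever the resolution of the grid and the number of radar positions.

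Complete communication needs one message per grid point. Our bounds do not depend on the grid. They say that a mission sixteen times as long needs about one more bit per message to keep the same guarantee.

### 2.4 Related Work

#### 2.4.1 Communication in Teams

Work following Pynadath and Tambe (2002) has examined the complexity of planning with communication (Goldman & Zilberstein, 2004; Liu, You, & Zhang, 2026) and rules for when to communicate (Becker, Carlin, Lesser, & Zilberstein, 2009). Bedaywi, Emmons, Haghtalab, and Russell (2026) give efficient protocols for one-shot games, with length bounded in terms of the shortest protocol. To our knowledge, no published work gives tight bounds on the vocabulary in terms of horizon, team size, and correlation.

#### 2.4.2 Quantization of Observations

Kartowsky and Tal (2017) show that reducing a channel with $d$ inputs to $M$ outputs loses $O(M^{-2/(d-1)})$ mutual information, and that this order is optimal. Pensia, Jog, and Loh (2023) determine the worst-case effect of quantization on binary hypothesis testing. These results preserve one quantity, whereas we must preserve the value of every sequential policy.

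The idea of regenerating an observation from a message is due to Blackwell (1953) and Le Cam (1964). Carter (2002) improves on plain rounding by linear interpolation, for smooth densities on an interval. We obtain second-order accuracy for an arbitrary underlying distribution $m_i$. Our proof borrows the test functions of Korovkin (1953). It also borrows the device of discretizing the sum of a point and a slope (Minty, 1962; Dudley, 1974).

#### 2.4.3 Sums of Private Angles

Our hard domains hide information in a sum of privately observed angles. Such sums are known to require $\Omega(n\log n)$ bits in one-shot communication problems (Buhrman, van Dam, Høyer, & Tapp, 1999; Buhrman, Høyer, Massar, & Röhrig, 2006). We need the precise order of the loss when it is small, and its accumulation over time. The resulting contrast between $n$ and $\sqrt n$ resembles one in quantum metrology (Giovannetti, Lloyd, & Maccone, 2006), although our domains are classical.

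## 3. Compressing Complete Communication

Our agents partition their observations into $M$ cells and report the cell. The whole team then acts as if the sender had seen a random member of that cell. We first show how to choose the partition.

Fix a finite set $\Omega$, a positive distribution $m$ on it, and a map $z:\Omega\to[0,1]^k$. For a partition $P$ and a function $f$ on $\Omega$, let $Pf(\omega)$ be the $m$-average of $f$ over the cell containing $\omega$. For a random partition, let $Qf=E[Pf]$. We write $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ for the norm and inner product of $L^2(m)$.

**Theorem 1** *For every $M\ge1$ there is a random partition of $\Omega$ into at most $M$ cells, whose distribution depends only on $m$, $z$, and $M$, such that every $\ell$ satisfying (1) obeys*
$$\|Q(\ell\circ z)-\ell\circ z\|_m\le C_kB\,M^{-2/k}.$$
*The constant $C_k$ depends only on $k$.*

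**Proof:** *Reduction to one function.* Let $\Phi=(z,|z|^2)$, with values in $\mathbb R^{k+1}$. Write $Q\Phi-\Phi=(e_1,e_2)$, where $e_1$ has $k$ coordinates. The operator $Q$ is a probability kernel, and
$$\sum_{\omega'}Q(\omega,\omega')\,|z(\omega')-z(\omega)|^2=e_2(\omega)-2z(\omega)\cdot e_1(\omega).$$
Taylor's theorem therefore gives the pointwise bound
$$|Q(\ell\circ z)-\ell\circ z|\le B|e_1|+\tfrac B2\big(|e_2|+2\sqrt k\,|e_1|\big)\le(2+\sqrt k)B\,|Q\Phi-\Phi|.$$
It suffices to achieve $\|Q\Phi-\Phi\|_m=O(kM^{-2/k})$. The range of $\Phi$ has diameter at most $2k$, so one cell suffices if $M<8$. Otherwise, let $J=\lfloor(M/8)^{1/k}\rfloor\ge M^{1/k}/16$.

*Duality.* The functions $\Phi-Q\Phi$, over all random partitions into at most $M$ cells, form a polytope. Let $D$ be its point of least norm. If $D\ne0$, then $\varphi=D/\|D\|_m$ satisfies $\langle\varphi,\Phi-P\Phi\rangle_m\ge\|D\|_m$ for every such partition $P$. It is thus enough to find, for each $\varphi$ with $\|\varphi\|_m=1$, a partition into at most $M$ cells with
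$$\langle\varphi,\Phi-P\Phi\rangle_m\le560k/J^2.\tag{2}$$

*The partition.* Write $\varphi=(\alpha,\gamma)$, where $\alpha$ has $k$ coordinates. The *level* of $\omega$ is the least integer $\nu\ge0$ with $|\varphi(\omega)|\le2^\nu$. By Markov's inequality, level $\nu$ has mass at most $4^{1-\nu}$. On level $\nu$, define
$$v=\alpha+2\gamma z,\qquad w=2^{-\nu}v+3z\in[-3,6]^k.$$
For each level with $2^\nu\le J^4$, divide $[-3,6]^k$ into a grid with $J_\nu=\lfloor J2^{-\nu/4}\rfloor$ equal intervals per side. Two points of that level share a cell when their values of $w$ share a grid box. Put all higher levels in one additional cell. The number of cells is at most
$$1+J^k\sum_{\nu\ge0}2^{-\nu/4}\le8J^k\le M.$$

*The estimate.* The contribution of a cell to the left side of (2) is its mass times
$$\tfrac12E\big[(\varphi-\varphi')\cdot(\Phi-\Phi')\big].$$
Here the primed and unprimed values belong to two independent draws from $m$ conditioned on the cell. For two points of level $\nu$, expanding the definitions gives
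$$\begin{aligned}
(\varphi-\varphi')\cdot(\Phi-\Phi')
&=(v-v')\cdot(z-z')-(\gamma+\gamma')|z-z'|^2\\
&\le2^\nu\big[(w-w')\cdot(z-z')-|z-z'|^2\big]\\
&\le2^\nu|w-w'|^2/4.
\end{aligned}$$
The second line uses $|\gamma+\gamma'|\le2\cdot2^\nu$.

Since $J_\nu\ge J2^{-\nu/4}/2$, two points in a grid cell have $|w-w'|^2\le324k\,2^{\nu/2}/J^2$. Level $\nu$ therefore contributes at most $162k\,2^{-\nu/2}/J^2$. These contributions sum to at most $554k/J^2$.

On the additional cell, $|\varphi|>J^4/2$. That cell contributes at most
$$2k\,E_m\big[|\varphi|\,;\,|\varphi|>J^4/2\big]\le4k/J^4.$$
This proves (2). □

We can now replace complete communication with a limited vocabulary.

**Theorem 2** *In every domain in $\mathcal D(n,g,T,k,B)$, some policy with a vocabulary of $M$ messages has loss at most*
$$C_kB^{3/2}\sqrt{gnT}\,M^{-2/k}.$$

**Proof:** Suppose for now that the team has shared random numbers. For each agent and each epoch, independently draw a partition from Theorem 1. Draw a representative of each cell from $m_i$ conditioned on that cell. The agent broadcasts the cell containing its observation. Every agent, including the sender, replaces the observation by the representative. The team runs an optimal complete-communication policy on these surrogate observations.

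We use the Hellinger distance, defined by $h(p,p')^2=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2$. It is a metric, it bounds total variation distance, and it does not increase when the same kernel is applied to both arguments. Its square is subadditive on product distributions.

*One agent.* If an observation has distribution $m_if$, where $f=\ell\circ z_i$, its surrogate has distribution $m_i\,Qf$. Since $f\ge1/B$,
$$h(m_if,m_iQf)^2\le\sum_\omega m_i(\omega)\frac{(f(\omega)-Qf(\omega))^2}{f(\omega)}\le\eta^2,\qquad\eta=C_kB^{3/2}M^{-2/k}.$$

*One epoch.* Fix the state and previous action, and consider a block of $g'\le g$ agents. Replacing only agent $i$'s observation changes the block's distribution by at most $\eta$, as we see by conditioning on the other observations.

The replacement kernels of different agents commute. Hence the same bound holds after any other members' observations have been replaced. By the triangle inequality, replacing all of them changes the block's distribution by at most $g'\eta$. Blocks are independent, so the squared distance for the whole team is at most $\sum(g')^2\eta^2\le gn\eta^2$.

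*All epochs.* We may assume that $gn\eta^2\le1$, since the claim is otherwise trivial. Compare the sequence of states, actions, and observations under complete communication with the corresponding sequence using surrogates. The two processes have the same transition and action rules. Their observation distributions always have affinity
$$\sum_x\sqrt{p(x)p'(x)}=1-h(p,p')^2/2\ge1-gn\eta^2/2.$$
Summing backward from the last epoch shows that the two sequence distributions have affinity at least $(1-gn\eta^2/2)^T\ge1-gnT\eta^2/2$. Their Hellinger distance is therefore at most $\sqrt{gnT}\,\eta$. Total reward lies in $[0,1]$, so this also bounds the loss.

Finally, some outcome of the shared random numbers does at least as well as the average. Fixing it gives a deterministic policy. □

The randomized code uses no information about rewards, transitions, or other agents' sensors. The proof also applies to any complete-communication policy, optimal or not. A team can therefore keep a plan supplied by a domain expert and change only its messages.

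## 4. Limits on Compression

We now show that Theorem 2 cannot be improved by more than a constant factor. Section 4.1 describes the domain. Section 4.2 bounds what a team can achieve in one epoch, and Section 4.3 accumulates that bound over the horizon.

### 4.1 The Phase Domain

Let $q=\max\{g,2\}$, and divide the team into $\lfloor n/q\rfloor$ *squads* of $q$ agents. Any remaining agent has a constant observation and no effect on the world. Let $K\ge\max\{q,100\}$ be an integer, and let $G=\{0,1/K,\dots,(K-1)/K\}$.

**States.** The state records the epoch and a count of *tokens*. It also holds a vector $\xi\in\{-1,1\}^k$ for each squad, drawn uniformly and independently in each epoch.

**Observations.** Each squad member $i$ observes a vector of phases $\theta_i\in G^k$. Let $S_j=\sum_i\theta_{ij}$, summed over the squad. Squads are independent, and within a squad
$$\Pr(\boldsymbol\theta\mid\xi)=K^{-qk}\prod_{j=1}^k\Big(1+\frac{\xi_j}8\cos2\pi S_j\Big).\tag{3}$$

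For $g\ge2$, Equation 3 is the observation function. For $g=1$, we add a fresh uniform offset $\psi\in G^k$ to the state of each squad. Its two members observe $\theta$ and $\theta'$ independently, with probabilities
$$K^{-k}\prod_j\big(1+\tfrac12\cos2\pi(\theta_j-\psi_j)\big)\quad\text{and}\quad K^{-k}\prod_j\big(1+\tfrac{\xi_j}2\cos2\pi(\theta'_j+\psi_j)\big).$$
Averaging over $\psi$ gives Equation 3 again.

**Actions.** Each squad member guesses $\xi$ by choosing $a_i\in\{-1,1\}^k$. Given the state and actions, each squad independently wins a token with probability equal to the fraction of its $qk$ guesses that are correct.

**Reward.** Let $X$ be the total number of tokens won, out of a possible $N=\lfloor n/q\rfloor T$. The team is paid $r(X)$ for a nondecreasing function $r$ with values in $[0,1]$, chosen below. Formally, the reward in the last epoch is the conditional expectation of $r(X)$ given the state and actions, and all earlier rewards are zero.

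Take $m_i$ uniform and $z_i$ the identity. Every conditional likelihood then has the form $\prod_j(1+v_j\cos2\pi(z_j+y_j))$ with $|v_j|\le1/2$. It satisfies (1) with $B_k=20k2^k$. Thus the phase domain belongs to $\mathcal D(n,g,T,k,B_k)$ for every $K$.

After we average over $\xi$, all phases are independent and uniform. Moreover, $E[\xi_j\mid\boldsymbol\theta]=\frac18\cos2\pi S_j$. Given the phases and the guesses, a squad therefore wins with probability
$$\frac12+\frac1{16qk}\sum_{i,j}a_{ij}\cos2\pi S_j.\tag{4}$$
The function $|\cos2\pi x|$ is $2\pi$-Lipschitz and has mean $2/\pi$. Its average over any translate of $G$ is thus within $\pi/K$ of $2/\pi$.

With complete communication, each member can guess the sign of $\cos2\pi S_j$. Then $X$ has distribution $\mathrm{Bin}(N,p)$, where
$$\Big|p-\frac12-\frac1{8\pi}\Big|\le\frac1K.\tag{5}$$

### 4.2 The Loss in One Epoch

Fix any policy and an epoch. Condition on the *past*, meaning all states, observations, messages, actions, and tokens of earlier epochs. Agent $i$'s message is now a function of $\theta_i$. Let $H_i$ be its entropy in bits. Set $\kappa=1/(1024\pi k)$, and define the *deficit* of squad $\Gamma$ by
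$$d_\Gamma=\kappa\min\Big\{1,\sum_{i\in\Gamma}2^{-2H_i/k}\Big\}.\tag{6}$$

**Theorem 3** *Given the past, the token indicators of an epoch in the phase domain can be coupled to lie below independent Bernoulli variables with means $p-d_\Gamma+3/K$.*

**Proof:** Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\sigma_i$ be agent $i$'s message. Define
$$\mu_{ij}=E[\mathrm e(\theta_{ij})\mid\sigma_i],\qquad u_{ij}=1-E|\mu_{ij}|,\qquad u_i=\sum_ju_{ij}.$$

*Each message blurs its phases.* Consider a value of $\sigma_i$ that has probability $\rho$. Given this message, $\theta_i$ is uniform on a subset of $G^k$ of density $\rho$. Choose $y_j$ with $\mu_{ij}=|\mu_{ij}|\,\mathrm e(y_j)$. Then
$$\sum_j(1-|\mu_{ij}|)=E\Big[\sum_j\big(1-\cos2\pi(\theta_{ij}-y_j)\big)\,\Big|\,\sigma_i\Big].\tag{7}$$

Suppose that $\rho^{1/k}\ge4/K$. The points within circular distance $\rho^{1/k}/8$ of $y$ in every coordinate have density at most $(\rho^{1/k}/4+1/K)^k\le\rho/2$. With conditional probability at least $1/2$, some coordinate of $\theta_i$ is therefore farther away than this. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, the quantity in (7) is at least $\rho^{2/k}/16$.

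If instead $\rho^{1/k}<4/K$, then $\rho^{2/k}/16<K^{-2}$. In both cases, (7) is at least $\rho^{2/k}/16-K^{-2}$. Averaging over messages and applying Jensen's inequality gives
$$u_i\ge2^{-2H_i/k}/16-K^{-2}.\tag{8}$$

*Reduction to independent tokens.* Each message depends only on its sender's phases. Conditioning on all messages therefore leaves the phase vectors independent, and it leaves the squads' tokens independent. Member $i$ knows its own phases and the messages, and
$$E[\cos2\pi S_j\mid\theta_i,\text{messages}]=\mathrm{Re}\Big(\mathrm e(\theta_{ij})\prod_{l\in\Gamma\setminus\{i\}}\mu_{lj}\Big)=:Y_{ij}.$$
By (4), the squad's winning probability given all messages is at most
$$\bar p_\Gamma=\frac12+\frac1{16qk}\sum_{i,j}E\big[|Y_{ij}|\,\big|\,\text{messages}\big].$$
This bound depends only on the messages of squad $\Gamma$. The variables $\bar p_\Gamma$ are thus independent given the past. It follows that the tokens can be coupled below independent Bernoulli variables with means $E\bar p_\Gamma$.

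*The blurs accumulate.* To bound $E|Y_{ij}|$, average first over $\theta_{ij}$, which is uniform and independent of the other members' messages. Those messages are also independent of one another, so
$$E\bar p_\Gamma\le\frac12+\frac1{8\pi qk}\sum_{i,j}\ \prod_{l\in\Gamma\setminus\{i\}}(1-u_{lj})+\frac1K.\tag{9}$$
Let $U=\sum_{i\in\Gamma}u_i$. For each member $i$,
$$\sum_j\Big(1-\prod_{l\ne i}(1-u_{lj})\Big)\ge1-\prod_j\prod_{l\ne i}(1-u_{lj})\ge1-e^{-(U-u_i)}\ge\tfrac12\min\{1,U-u_i\}.$$
At most one member has $u_i>U/2$. Hence at least $q/2$ members contribute at least $\frac14\min\{1,U\}$ each. By (5) and (9),
$$E\bar p_\Gamma\le p-\frac{\min\{1,U\}}{64\pi k}+\frac2K.$$
Substituting (8) and using $q\le K$ gives $E\bar p_\Gamma\le p-d_\Gamma+3/K$. □

### 4.3 The Loss over the Horizon

The deficit of a squad grows linearly with its size until it saturates. A threshold on the token count then magnifies that deficit by $\sqrt N$.

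**Theorem 4** *For every $k$ there is a constant $\kappa'>0$ such that the following holds for all $n\ge2$, $1\le g\le n$, and $T,M\ge1$. Some domain in $\mathcal D(n,g,T,k,B_k)$, with at most $2^k$ actions per agent, forces every policy with a vocabulary of $M$ messages to lose at least*
$$\kappa'\min\big\{1,\sqrt{gnT}\,M^{-2/k}\big\}.$$
*The same bound holds for any policy whose messages each have entropy at most $\log_2M$ given every possible past.*

**Proof:** Let $\Delta=\frac\kappa2\min\{1,qM^{-2/k}\}$, and take $K$ large enough that $3/K\le\Delta$. Under either hypothesis, $H_i\le\log_2M$. The means in Theorem 3 are therefore at most $p-\Delta$. Applying that theorem epoch by epoch shows that $X$ is stochastically dominated by $\mathrm{Bin}(N,p-\Delta)$.

Let $\tau=\lfloor(N-1)p\rfloor+1$. Set $r(X)=1$ if $X\ge\tau$, and $r(X)=0$ otherwise. With $F(x)=\Pr(\mathrm{Bin}(N,x)\ge\tau)$, the loss is at least $F(p)-F(p-\Delta)$. We have
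$$F'(x)=N\Pr\big(\mathrm{Bin}(N-1,x)=\tau-1\big).$$

Let $\delta=\min\{\Delta,N^{-1/2}\}$. For $x\in[p-\delta,p]$, we have $x\in[0.5,0.55]$ and $|\tau-1-(N-1)x|\le1+\sqrt N$. Stirling's formula then gives $F'(x)\ge\kappa_0\sqrt N$ for an absolute constant $\kappa_0>0$. The loss is consequently at least
$$\kappa_0\min\{1,\Delta\sqrt N\}\ge\frac{\kappa_0\kappa}2\min\big\{1,q\sqrt N\,M^{-2/k}\big\}.$$
Finally, $N\ge nT/(2q)$, so $q\sqrt N\ge\sqrt{gnT/2}$. □

Fix $k$ and $B\ge B_k$. Theorems 2 and 4 determine the worst-case loss over $\mathcal D(n,g,T,k,B)$ up to a constant factor. For $0<\varepsilon<\kappa'$, the smallest vocabulary that guarantees loss at most $\varepsilon$ has size $\Theta((gnT/\varepsilon^2)^{k/4})$. Table 1 lists the two extreme cases.

| | Separable Sensors | General Sensors |
|---|---|---|
| Loss with $M$ messages | $\Theta(\min\{1,\sqrt{nT}\,M^{-2/k}\})$ | $\Theta(\min\{1,n\sqrt T\,M^{-2/k}\})$ |
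| Bits per message for loss $\varepsilon$ | $\frac k4\log_2\frac{nT}{\varepsilon^2}\pm O(1)$ | $\frac k4\log_2\frac{n^2T}{\varepsilon^2}\pm O(1)$ |

Table 1: Worst-case effect of a limited vocabulary, for $(k,B)$-smooth sensors.

These bounds have several consequences for teams with smooth sensors:

- A sufficient message length can be chosen without knowing the number of states, actions, or sensor readings.
- In the worst case, adapting the code to the task and to the conversation so far saves only a bounded number of bits per message.
- A bandwidth estimate that wrongly assumes separable sensors can fall short by $\frac k4\log_2n-O(1)$ bits per message.

## 5. Costly Communication

When bits have a price, agents can use short messages for likely observations and can remain silent in some epochs. We show that these options do not change the leading term of the worst-case loss.

Let $\beta=cnT$ be the cost of one bit from every agent in every epoch. Define
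$$b=\frac k2\log_2\frac{\sqrt{gnT}}\beta,$$
so that $\sqrt{gnT}\,2^{-2b/k}=\beta$.

**Theorem 5** *Fix $k$ and $B\ge B_k$. Suppose that $\max\{g,2\}$ divides $n$, that $\beta\le1/4$, and that $\beta b^2\le\kappa/4$. With priced bits, the supremum over $\mathcal D(n,g,T,k,B)$ of the least achievable loss lies between*
$$\beta\big(b-C\log_2(2b)\big)\quad\text{and}\quad\beta(b+C),$$
*where $C$ depends only on $k$ and $B$.*

**Proof:** For the upper bound, apply Theorem 2 with messages of $\lceil b\rceil$ bits. They cost $\beta\lceil b\rceil$, and the domain-level loss is at most $C_kB^{3/2}\beta$.

For the lower bound, use the phase domain with $3N/K\le\beta$. The hypotheses give
$$b\ge1,\qquad\ln(1/\beta)\le2b,\qquad\beta=cqN,\qquad\sqrt{gnT}\le q\sqrt N.$$
Let $W=\sqrt{8N\ln(1/\beta)}$, so that $1\le W\le4\sqrt{Nb}$. Define $r(X)$ to be $\frac12+(X-Np)/W$, truncated to $[0,1]$.

*Converting deficits to loss.* Suppose that $Z$ is a sum of $N$ martingale differences, each a centered Bernoulli variable given its predecessors. The Azuma–Hoeffding inequality gives $\Pr(\pm Z\ge x)\le e^{-2x^2/N}$. Hence
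$$E\big(\pm Z/W-\tfrac14\big)^+\le\int_{1/4}^\infty e^{-2W^2x^2/N}\,dx\le\frac N{W^2}e^{-W^2/(8N)}\le\beta.\tag{10}$$
Under complete communication, $X-Np$ is such a sum. Therefore $V^*\ge\frac12-\beta$.

Now fix any policy. Let $D$ be the sum of its deficits over all squads and epochs, and let $D'=\min\{D,W/4\}$. Theorem 3 provides a sum $Z$ as above with $X-Np\le Z-D'+\beta$. Using $y^+=y+(-y)^+$, we get
$$r(X)\le\Big(\frac12+\frac{Z-D'}W\Big)^++\beta\le\frac12+\frac{Z-D'}W+\Big(-\frac ZW-\frac14\Big)^++\beta.$$
Let $L_{it}$ be the expected length of agent $i$'s message in epoch $t$, given the past. By (10), the loss is at least
$$E\Big[\frac{D'}W+c\sum_{i,t}L_{it}\Big]-3\beta.\tag{11}$$

*Trading deficits against bits.* Set
$$\lambda_1=\tfrac k2\log_2(4b^{3/2}/\kappa),\qquad\lambda_2=\log_2(e(1+b)),\qquad\lambda=\lambda_1+\lambda_2.$$
We claim that the bracket in (11) is always at least $\beta(b-\lambda)$. If $D\ge W/4$, this follows from $\beta b\le1/4$. Otherwise $D'=D$. There are $N$ pairs of a squad and an epoch, and $\beta=cqN$, so it suffices to show for each pair that
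$$\frac{d_\Gamma}W+c\sum_{i\in\Gamma}L_{it}\ge cq(b-\lambda).\tag{12}$$

If the minimum in (6) equals 1, then
$$\frac{d_\Gamma}W\ge\frac\kappa{4\sqrt{Nb}}\ge\frac{\beta b}N=cqb,$$
and (12) holds.

Otherwise, the left side of (12) is the sum over members of $\kappa2^{-2H_i/k}/W+cL_{it}$. A member with $L_{it}\ge b-\lambda$ contributes at least $c(b-\lambda)$.

Consider a member with $L_{it}<b-\lambda$. A nonnegative integer variable with mean $L$ has entropy at most $\log_2(e(1+L))$. A binary string of mean length $L$ therefore has entropy at most $L+\log_2(e(1+L))$. Thus $H_i\le b-\lambda_1$, and
$$\frac{\kappa2^{-2H_i/k}}W\ge\frac{4b^{3/2}}{4\sqrt{Nb}}\cdot\frac\beta{\sqrt{gnT}}\ge\frac{b\beta}{qN}=cb.$$
This proves (12). The loss is at least $\beta(b-\lambda-3)$, and $\lambda+3\le C\log_2(2b)$. □

For a fixed team and horizon that meet the divisibility condition, the other hypotheses hold once $c$ is small enough. As $c\to0$, the worst-case loss is therefore
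$$(1+o(1))\,\tfrac k2\,nT\,c\log_2(1/c).$$
This is the rate at which the worst case approaches the free-communication optimum as the price falls.

## 6. Summary

The dominance theorem attains optimal teamwork with one message for every observation. For $k$-dimensional smooth sensors and total reward in $[0,1]$, we have shown that $\Theta((gnT/\varepsilon^2)^{k/4})$ messages are sufficient for a small loss $\varepsilon$, and necessary in the worst case. One random code, independent of the task, attains this order. One family of domains shows that no policy improves on it. The same code and domains determine the leading term of the worst-case loss when bits are cheap.

## 7. Future Work

Our results leave three cases uncovered. First, the phase domain stores a clock and a token count, so its state space grows with the mission. We make no claim that the dependence on $T$ is tight when the number of states is fixed. The linear dependence on $n$ needs no such growth: with $T=1$ and $g=n$, the domain has only $2^k$ states.

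Second, we follow the COM-MTDP in allowing one simultaneous broadcast per epoch. With several rounds, agents could request precision only when a decision is close, and our lower bounds would not apply.

Third, smoothness excludes sensors whose readings rule out some states with certainty. It would be useful to know how horizon and team size interact for correlated sensors of that kind.
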